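# Weighted and outlier-resistant clustering with arbitrarily many centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clusters of a data set often have different scales. The *weighted k-median* problem models this by prescribing weights $w_1,\ldots,w_k$ and charging a point $p$ the amount $\min_i w_i\,\mathrm{dist}(p,c_i)$. A discarded outlier is a center of very large weight.

Feldman and Schulman [SODA'12] gave core-sets for this problem and its outlier-resistant variants. Such core-sets must have size exponential in $k$. We give a constant-factor approximation that runs in time polynomial in $k$, for arbitrary weights and in every metric space, using a $1+\varepsilon$ factor more centers. Without extra centers, no polynomial approximation factor is achievable unless P = NP. The result covers $k$-means, penalties, outliers, and the Huber and Tukey losses.

The main step is a data reduction for the possible locations of the centers, which controls logarithmically many measures at once and succeeds with inverse polynomial probability.

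## 1 Introduction

### 1.1 Clustering with prescribed weights

The input is a set $P$ of $n$ points with a metric $\mathrm{dist}$, and weights $0<w_1\le\cdots\le w_k$. A *weighted center* is a pair $(c,w)$. For a set $C$ of weighted centers put

$$\mathrm{dist}_W(p,C)=\min_{(c,w)\in C} w\cdot\mathrm{dist}(p,c).$$

A light center can serve a wide cluster, and a heavy center only a narrow one.

**Weighted $k$-median:** Choose $c_1,\ldots,c_k\in P$ so that $C=\{(c_i,w_i)\}$ minimizes $\sum_p \mathrm{dist}_W(p,C)$.

Feldman and Schulman [8] identified the weights as the main difficulty in outlier-resistant clustering. Their core-sets have size $k^{O(k)}\log^2 n$, for fixed dimension and accuracy, and they treat $m$ discarded outliers as $m$ centers of infinite weight. This solves the problem when $k+m$ is small. Every core-set for the problem needs $\Omega(2^k)$ points in the worst case, even on the line [10], so large $k$ requires another method. We treat it in the following general form.

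**Weighted clustering with arbitrary losses:** Each point has a nondecreasing loss function $D_p$. For $\kappa\ge1$ let

$$f^{\kappa}(C)=\sum_{p\in P}D_p\big(\mathrm{dist}_W(p,C)/\kappa\big).$$

Let $\mathrm{OPT}$ be the minimum of $f^1(C)$ over all placements in $P$ of the $k$ prescribed centers.

Approximating $\mathrm{OPT}$ with exactly the prescribed centers is NP-hard (Proposition 5.3), so we allow slightly more centers.

**Definition 1.1.** A *$\lambda$-augmented solution* consists of centers $c_1,\ldots,c_{\lfloor\lambda k\rfloor}\in P$, where $c_i$ has weight $w_{\lceil i/\lambda\rceil}$.

For every $w$, the number of centers of weight at most $w$ thus grows by a factor of at most $\lambda$. A weight prescribed $j$ times is used at most $\lceil\lambda j\rceil$ times.

**Results, in brief:** For all weights and losses, and every $\varepsilon\in(0,1]$, a randomized algorithm finds a $(1+\varepsilon)$-augmented solution $C$ with

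$$f^{28}(C)\le(1+\varepsilon)\,\mathrm{OPT}$$

in time $(2k)^{O(\varepsilon^{-5})}$ times a fixed polynomial in the input size (Theorem 4.2). For weighted $k$-median this is a $28(1+\varepsilon)$-approximation. If there are only $t$ distinct weights, a deterministic algorithm needs just $2t$ extra centers of each weight (Theorem 5.1). We know of no earlier polynomial-time constant-factor approximation for weighted $k$-median, even with a constant factor more centers.

The proof groups the weights into $O(\log k)$ classes. A linear program can be rounded with $O(\log k)$ extra centers per class, which is affordable except for the $O(\log k)$ lightest centers. These have to be guessed, and polynomial time allows only a constant number of bits per center on average. Section 3 shows that this is enough.

**Robust statistics.** The theorem applies to every log-log Lipschitz loss of [8] that vanishes at zero. The weight may multiply either the loss or the distance, and each point may have its own penalty for being declared an outlier. See Section 5.

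### 1.2 Literature

**Core-sets.** Weighted centers were studied on the line by Har-Peled [10] and by Feldman, Fiat and Sharir [7], and in general metrics in [8]. For equal weights and $m$ outliers, much smaller core-sets are now known [12, 13]. The lower bound of [10] rules this out for general weights.

**Clustering with outliers.** For equal weights, the approximation threshold of $k$-median was recently determined to be $1+2/e$ [17]. The weights $\{1,\infty\}$ give the robust $k$-median problem of Charikar, Khuller, Mount and Narasimhan [5]. It has constant-factor approximations without extra centers [6, 16, 9].

**Non-uniform $k$-center.** This is the version with a maximum in place of the sum. Chakrabarty, Goyal and Krishnaswamy [3] related it to fire containment on trees [4, 1], and gave a constant-factor approximation with a constant factor more centers. Blauth, Nöbel and Zenklusen [2] reduced the augmentation to $1+\varepsilon$; Definition 1.1 corresponds to their smooth budgets. In $k$-center the radius of each optimal ball is known, so any point of the ball can replace its center. A sum objective supplies no such radius, because a center serves points at many scales.

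We borrow two ideas from this literature. The geometric classes, and their division into a guessed part and a rounded part, come from [1, 3]. The framework of our rounding is that of Krishnaswamy, Li and Sandeep [16]. The new ingredients are the sampling argument of Section 3 and the treatment of several weights in the rounding.

| Problem | Approx. | Centers | Time | Ref. |
|---|---|---|---|---|
| Weighted $k$-median in $\mathbb R^d$ | $1+\varepsilon$ | exact | at least exponential in $k$ | via [8] |
| $k$-Median, weights $1$ and $\infty$ | $O(1)$ | exact | polynomial | [6, 16, 9] |
| Weighted $k$-center | $O(1)$ | $\times\,O(1)$ | polynomial | [3] |
| Weighted $k$-center | $O(1)$ | $\times\,(1+\varepsilon)$ | polynomial | [2] |
| Weighted $k$-median, $k$-means, M-estimators | $O(1)$ | $\times\,(1+\varepsilon)$ | polynomial | ⋆⋆ |
| The same, with $t$ distinct weights | $O(1)$ | $+\,2t$ per weight | polynomial | ⋆⋆ |

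Table 1: Algorithms for clustering with weighted centers, for fixed $\varepsilon$. The symbol ⋆⋆ indicates the present work.

## 2 Preliminaries

We assume that each $D_p$ is nonnegative, finite on $[0,\infty]$, and can be evaluated in polynomial time. An unbounded loss can be made constant beyond $w_k\cdot\mathrm{diam}(P)$ without changing the problem. The distance to an empty set is $\infty$. Throughout, $\varepsilon\in(0,1]$.

**Lemma 2.1.** *One can compute $L=O(\varepsilon^{-1}\log 2k)$, powers of two $\omega_1<\cdots<\omega_L$, and positive integers $k_1,\ldots,k_L$ with partial sums $K_\ell=k_1+\cdots+k_\ell$, such that:*

*(i) $K_\ell\ge(1+\varepsilon)K_{\ell-1}$.*

*(ii) Some set $C^*$, consisting of at most $k_\ell$ centers of weight $\omega_\ell$ for each $\ell$, has $f^1(C^*)\le\mathrm{OPT}$.*

*(iii) Suppose $C$ uses only the weights $\omega_\ell$ and has, for each $\ell$, at most $(1+2\varepsilon)K_\ell$ centers of weight at most $\omega_\ell$. Then $C$ yields a $(1+5\varepsilon)$-augmented solution $C'$ with $\mathrm{dist}_W(p,C')\le2\,\mathrm{dist}_W(p,C)$ for all $p$.*

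*Proof.* Let $a_1=1$ and $a_{s+1}=\lceil(1+\varepsilon)a_s\rceil$. For each $s$ with $a_s\le k$, label the block $\{a_s,\ldots,a_{s+1}-1\}$ by the largest power of two not exceeding $w_{a_s}$. Let $\omega_\ell$ be the distinct labels, and let $k_\ell$ be the total size of the blocks labeled $\omega_\ell$.

Each $K_\ell+1$ is a term of the sequence $(a_s)$, which gives (i). For (ii), lower the weight of the $i$th optimal center to the label of the block containing $i$.

For (iii), sort $C$ by weight. Suppose its $i$th center has weight $\omega_\ell$, and let $a$ be the first index of the last block labeled $\omega_\ell$. Then
$$i\le(1+2\varepsilon)K_\ell\le(1+2\varepsilon)(1+\varepsilon)a\le(1+5\varepsilon)a.$$
So Definition 1.1 gives this center a weight of at most $w_a<2\omega_\ell$. Unused centers are placed arbitrarily. □

A center of weight $\omega_\ell$ has *class* $\ell$.

**Definition 2.2 (Fractional solution).** Let $Q\subseteq P$, let $J$ be a set of classes, and let $H:P\to\mathbb R_+$ be a *penalty*. A *fractional solution* for $Q$ consists of an opening $y_x\ge0$ for each center $x=(v,\omega_j)$ with $v\in P$ and $j\in J$, and shares $0\le z_{px}\le y_x$ with $\sum_xz_{px}\le1$ for each $p\in Q$. Its cost is $\sum_{p\in Q}\mathrm{cost}(p)$, where

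$$\mathrm{cost}(p)=\sum_x z_{px}\,D_p(\mathrm{dist}_W(p,x))+\Big(1-\sum_xz_{px}\Big)H(p).$$

We write $y_j(U)=\sum_{v\in U}y_{(v,\omega_j)}$, and call $y_j(P)$ the *mass* of class $j$.

A cheapest fractional solution with given bounds on the masses is found by linear programming. Fractional solutions for disjoint sets are combined by adding their openings.

A set $A$ of centers that have already been fixed will be represented by the penalty

$$H_A(p)=D_p\big(\mathrm{dist}_W(p,A)/5\big).$$

Enlarging $A$ can only decrease $H_A$.

## 3 Locating the light centers

### 3.1 Data reduction for many measures

Suppose that we use a set $B\subseteq P$ in place of an unknown set $Z$ of centers. The *gap* around $c\in Z$ is

$$U_c=\{v\in P:\ 2\,\mathrm{dist}(c,v)<\mathrm{dist}(c,B)\}.$$

A point outside $U_c$ loses at most a factor of 3 when it is served by $B$ instead of $c$.

We need the gaps to be small in each of $m$ measures. Taking $\Theta(|Z|)$ samples from each measure gives $\Theta(m|Z|)$ candidates, and choosing among them costs $\log m$ bits per center, which is too much. The next lemma shares one sample budget among all the measures.

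**Lemma 3.1.** *Let $\mu_1,\ldots,\mu_m$ be measures on $P$ of total mass at most $1$, and let $\tau$ be a measure of total mass at most $q$. Let $K,q\ge1$ be integers, $\delta\in(0,1)$ and $\gamma\in(0,1/2]$. Put*

$$S=\lceil K/(\gamma\delta)\rceil,\qquad N=2q+6(S+m).$$

*Fix any $Z\subseteq P$ with $|Z|\le K$. With probability at least*

$$\tfrac12\exp\big(-2\sqrt{Sm}-2\sqrt{NK}-2\gamma m\big),\tag{1}$$

*the gaps of the set $B$ returned by Algorithm 1 satisfy*

$$\tau(U_c)\le\tfrac12\ \text{ for all }c\in Z,\qquad \mu_j\Big(\bigcup_{c\in Z}U_c\Big)\le\delta\ \text{ for all }j.\tag{2}$$

---

**Algorithm 1:** `Guess-Centers`$(\mu_1,\ldots,\mu_m,\tau,K,\delta,\gamma)$

**Output:** A set $B\subseteq P$ of at most $K$ points.

1. If $\tau(P)\le1/2$, let $T=\emptyset$. Otherwise let $\rho(v)$ be the least radius of a closed ball about $v$ whose $\tau$-mass exceeds $1/2$. Scan $P$ by increasing $\rho$, and add $v$ to $T$ if its ball is disjoint from the balls of the points already in $T$.
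2. Choose $b$ uniformly among the vectors in $\mathbb Z_{\ge0}^m$ with $\sum_jb_j\le S$.
3. Put each $v\in P$ in $R$ independently, with probability $\min\{1,\sum_j(b_j+1)\mu_j(v)\}$.
4. Return a uniformly random subset $B$ of $T\cup R$ of size $\min\{K,|T\cup R|\}$.

---

*Proof.* We first show that Line 2 has a good choice. Let $\mathrm{ball}(c;v)$ be the closed ball about $c$ of radius $\mathrm{dist}(c,v)$. For $\beta\in\mathbb R_{\ge0}^m$ let $\nu_\beta=\sum_j\beta_j\mu_j$ and

$$e_j(\beta)=\sum_{c\in Z}\sum_{v\in P}\mu_j(v)\exp\big(-\nu_\beta(\mathrm{ball}(c;v))\big).$$

Fix $c$ and order $P$ by distance from $c$. Then $\sum_v\nu_\beta(v)\exp(-\nu_\beta(\mathrm{ball}(c;v)))$ is at most a lower Riemann sum for $\int_0^\infty e^{-u}\,du=1$. Hence

$$\sum_j\beta_j\,e_j(\beta)\le K\qquad\text{for every }\beta.\tag{3}$$

We now use the standard fixed-point argument for market equilibria. Let $\xi_j(\beta)=\max\{0,e_j(\beta)-K/S\}$. The map

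$$\beta_j\mapsto S\cdot\frac{\beta_j+\xi_j(\beta)}{S+\sum_i\xi_i(\beta)}$$

is a continuous self-map of the simplex $\{\beta\ge0:\sum_j\beta_j=S\}$. By Brouwer's theorem it has a fixed point $\beta$, and there $\beta_j\sum_i\xi_i=S\xi_j$ for all $j$. If $\sum_i\xi_i>0$, then $e_j(\beta)>K/S$ whenever $\beta_j>0$, contradicting (3). Therefore $e_j(\beta)\le K/S\le\gamma\delta$ for all $j$.

Line 2 chooses $b=\lfloor\beta\rfloor$ with probability $1/\binom{S+m}{m}$. Condition on this choice. Let $E$ be the set of points $v$ such that $\mathrm{ball}(c;v)\cap R=\emptyset$ for some $c\in Z$. Since $b_j+1\ge\beta_j$,

$$\mathbb E\,\mu_j(E)\le e_j(\beta)\le\gamma\delta.$$

By Markov's inequality, each event $\mu_j(E)\le\delta$ has probability at least $1-\gamma$. These events are increasing in $R$. Increasing events of a product distribution are positively correlated (Harris's inequality [11]), so all $m$ of them hold with probability at least $(1-\gamma)^m\ge e^{-2\gamma m}$.

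Also $\mathbb E|R|\le S+m$, so the Chernoff bound gives
$$\Pr\big[|R|\ge6(S+m)\big]\le2^{-6(S+m)}\le\tfrac12e^{-2\gamma m}.$$
The balls chosen in Line 1 are disjoint, so $|T|\le2q$. Thus, with probability at least $\frac12e^{-2\gamma m}$, we have $|T\cup R|\le N$ and $\mu_j(E)\le\delta$ for all $j$.

Given this, with probability at least $1/\binom{N+K}{K}$ the set $B$ contains a nearest point of $T\cup R$ to each $c\in Z$, so that $\mathrm{dist}(c,B)=\mathrm{dist}(c,T\cup R)$. In that case $U_c\subseteq E$, which gives the second part of (2). The first part is trivial if $\tau(P)\le1/2$. Otherwise Line 1 ensures $\mathrm{dist}(c,T)\le2\rho(c)$. Every point of $U_c$ is then at distance less than $\rho(c)$ from $c$, and so $\tau(U_c)\le1/2$.

The bound (1) follows by multiplying the three probabilities and using
$$\binom{a+b}{a}=\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{(i!)^2}\le e^{2\sqrt{ab}}.\qquad\square$$

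### 3.2 Serving the points in the gaps

The next lemma shows that the points in a gap can be served using only the part of a fractional solution that lies in the gap. It relies on fixing the lightest remaining class first.

**Lemma 3.2.** *Let $\ell\le h\le L$, and let $(y,z)$ be a fractional solution for $P$ with classes $\ell,\ldots,L$ and penalty $H_A$. Let $Z,B\subseteq P$ have gaps $U_c$, with union $U$, and suppose that $\sum_{j=\ell}^hy_j(U_c)\le1/2$ for every $c\in Z$. Let $A'=A\cup(B\times\{\omega_\ell\})$.*

*Then for every $Q\subseteq P$ there is a fractional solution for $Q$, with classes $h+1,\ldots,L$ and penalty $H_{A'}$, in which class $j$ has mass at most $2y_j(U)$ and whose cost is at most*

$$\sum_{p\in Q}D_p\big(\omega_\ell\,\mathrm{dist}(p,Z)\big)+2\sum_{p\in U}\mathrm{cost}(p).$$

*Here $\mathrm{cost}(p)$ refers to $(y,z)$.*

*Proof.* If $Z$ is empty, every point pays the penalty and we are done. Otherwise open $2y_x$ at each center $x$ that lies in $U$ and has class greater than $h$. Fix $p\in Q$, let $c\in Z$ be nearest to $p$, and put $o(p)=D_p(\omega_\ell\,\mathrm{dist}(p,c))$.

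**Case (i):** $p\notin U_c$. Then $\mathrm{dist}(p,B)\le3\,\mathrm{dist}(p,c)$. The point pays the penalty $H_{A'}(p)\le o(p)$.

**Case (ii):** $p\in U_c$. Consider a center $x=(v,\omega_j)$ with $j\ge\ell$ and $v\notin U_c$. Then

$$\mathrm{dist}(p,B)\le\mathrm{dist}(p,c)+2\,\mathrm{dist}(c,v)\le3\,\mathrm{dist}(p,c)+2\,\mathrm{dist}(p,v).$$

Since $\omega_\ell\le\omega_j$, this gives $\omega_\ell\,\mathrm{dist}(p,B)/5\le\max\{\omega_\ell\,\mathrm{dist}(p,c),\mathrm{dist}_W(p,x)\}$. Hence

$$H_{A'}(p)\le o(p)+D_p(\mathrm{dist}_W(p,x)).\tag{4}$$

Move the shares of $p$ on all such centers to the penalty. Keep its old penalty share, and keep its shares on the centers in $U_c$ of class greater than $h$. Discard its remaining shares, which total at most $1/2$ by hypothesis.

Rescale what is left, including the penalty share, to sum to one. The factor is at most 2, so the openings suffice. By (4) and $H_{A'}\le H_A$, the unit price of each surviving share has risen by at most $o(p)$. So $p$ pays at most $o(p)+2\,\mathrm{cost}(p)$. □

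## 4 Clustering with arbitrary weights

We first round the classes that have many centers. The auxiliary objective and the sets $B_p$ below follow [16]. There, a point may rely on any point with a smaller radius whose set of centers meets its own. With weights this fails: two points that share a light center can be too far apart to share a heavy one. We therefore compare two sets only when they meet in the *heaviest* class of both, and we open the classes one at a time.

**Theorem 4.1.** *Suppose we are given a fractional solution for $P$ of cost $V$, with $t$ classes, masses at most $b_j$, and a penalty satisfying $H(p)\le D_p(\infty)$. In deterministic polynomial time one can find a set $C$ with at most $b_j+2t$ centers of each class $j$, such that*

$$\sum_{p\in P}\min\big\{H(p),\,D_p(\mathrm{dist}_W(p,C)/14)\big\}\le V.$$

*Proof.* For each center $x$, cut the interval $[0,y_x]$ at the values $z_{px}$. Regard each piece as a *copy* of $x$ whose opening is the length of the piece. Each $p$ then has a set $B_p$ of copies that it uses fully, and $y(B_p)\le1$.

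Let $s(p,x)$ be $\mathrm{dist}_W(p,x)$ rounded up to a power of two, with zero left unchanged. Put $g_p(s)=\min\{H(p),D_p(s/2)\}$. Each point has a *level* $s_p$, initially $\infty$, and we maintain $s(p,x)<s_p$ for all $x\in B_p$. The auxiliary objective is

$$\Phi(y)=\sum_{p\in P}\Big(\sum_{x\in B_p}y_x\,g_p(s(p,x))+\big(1-y(B_p)\big)\,g_p(s_p)\Big).$$

Initially $\Phi(y)\le V$.

A *bundle* is a nonempty set $G$ of copies, with an owner $p$ and a level $s$, such that $s(p,x)\le s$ for all $x\in G$. Its *type* is the heaviest class occurring in it. Its *base* is the set of its copies of that class.

We maintain a family $\mathcal G$ of bundles with pairwise disjoint bases, initially empty. A new bundle $G$ is *offered* as follows. If its base meets the base of a member of $\mathcal G$ of no greater level, then $G$ is *rejected*. Otherwise $G$ is *accepted* into $\mathcal G$, and all members whose bases meet the base of $G$ are *evicted*.

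The auxiliary program minimizes $\Phi(y)$ subject to $y\ge0$, the mass bounds of the remaining classes, $y(B_p)\le1$ for all $p$, and $y(G)=1$ for all $G\in\mathcal G$. While some class remains, compute an optimal vertex $y$ and perform the first applicable step.

- **(a)** Some copy $x$ has $y_x=0$. Delete it everywhere. This empties the base of at most one bundle. Remove that bundle from $\mathcal G$, and offer its remaining copies as a new bundle with the same owner and level.
- **(b)** Some $p$ has $y(B_p)=1$. Set $s_p=\max_{x\in B_p}s(p,x)$, and offer the present contents of $B_p$ as a bundle with owner $p$ and level $s_p$. Then remove from $B_p$ the copies with $s(p,x)=s_p$.
- **(c)** Otherwise, let $\ell$ be the lightest remaining class, and put all its remaining copies into $C$. Remove from $\mathcal G$ every bundle containing one of them. If $B_p$ contains any of them, set $s_p$ to the least value of $s(p,x)$ among those it contains, and remove from $B_p$ all copies with $s(p,x)\ge s_p$. Delete class $\ell$.

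Every step leaves $y$ feasible. Steps (a) and (b) preserve $\Phi(y)$. Step (c) does not increase it, because the copies removed from $B_p$, and the slack $1-y(B_p)$, were charged at a rate no less than the new $g_p(s_p)$. Every step deletes a copy, deletes a class, or shrinks some $B_p$, so there are polynomially many steps. At the end all the sets $B_p$ are empty, and therefore

$$\sum_pg_p(s_p)\le V.\tag{5}$$

**Number of centers.** In step (c), the only tight constraints are bundle equations and mass bounds. Since $y$ is a vertex, there are at most $|\mathcal G|+t$ copies. The bases are disjoint and nonempty, so at most $t$ bases have more than one element. It follows that all but at most $2t$ copies form a base by themselves.

If a copy $x$ of the lightest class $\ell$ forms a base by itself, its bundle is $\{x\}$, and so $y_x=1$. There are at most $b_\ell$ such copies. Thus at most $b_\ell+2t$ centers of class $\ell$ are opened.

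**Distances.** Consider any offered bundle $G$, with owner $p$, level $s$ and type $j$. We claim that there is a center $x\in C$, of some weight $\theta\omega_j$ with $\theta\le1$, such that

$$\mathrm{dist}_W(p,x)\le\begin{cases}(7-4\theta)s&\text{if $G$ was accepted,}\\(7-2\theta)s&\text{if $G$ was rejected.}\end{cases}\tag{6}$$

Each bundle is eventually rejected or leaves $\mathcal G$. We use backward induction on the time at which this happens.

If the base of $G$ meets the base of a bundle with owner $p'$ and level $s'$, then both bundles have type $j$ and $\omega_j\,\mathrm{dist}(p,p')\le s+s'$. For a center $x$ of weight $\theta\omega_j$ this implies

$$\mathrm{dist}_W(p,x)\le\theta(s+s')+\mathrm{dist}_W(p',x).\tag{7}$$

There are four cases.

1. $G$ is removed in step (c). It contains an opened copy $x$, and $\mathrm{dist}_W(p,x)\le s$.
2. $G$ is rejected because of an accepted bundle of level $s'\le s$. Then (7) gives the bound $2\theta s+(7-4\theta)s=(7-2\theta)s$.
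3. $G$ is evicted by an accepted bundle of level $s'\le s/2$. Then (7) gives the bound $\frac32\theta s+\frac12(7-4\theta)s$, which is at most $(7-4\theta)s$ because $\theta\le1$.
4. $G$ is replaced in step (a) by a bundle of type $j'<j$. The center provided for the new bundle has weight $\theta'\omega_{j'}=\theta\omega_j$, where $\theta'\ge2\theta$. Its weighted distance from $p$ is at most $(7-2\theta')s\le(7-4\theta)s$.

This proves (6). A finite final value of $s_p$ was set either in step (b), where (6) applies, or in step (c), by an opened copy. In both cases $\mathrm{dist}_W(p,C)\le7s_p$. The theorem now follows from (5). □

We now combine guessing and rounding. Take the classes of Lemma 2.1 and put $q=\lceil2L/\varepsilon^2\rceil$. Let $h$ be the number of classes with $K_\ell\le q$. Classes $1,\ldots,h$ are *light*, and the others are *heavy*.

Let $\mathrm{LP}(\ell,A)$ denote the problem of finding a cheapest fractional solution for $P$ with classes $\ell,\ldots,L$ and penalty $H_A$, in which class $j$ has mass at most $k_j$ if it is light and at most $(1+\varepsilon)k_j$ if it is heavy.

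---

**Algorithm 2:** `Weighted-Clustering`$(P,w_1,\ldots,w_k,\varepsilon)$

1. Compute the classes, and let $A\leftarrow\emptyset$.
2. **For** $\ell=1,\ldots,h$:
   - Let $(y,z)$ be an optimal solution of $\mathrm{LP}(\ell,A)$.
   - Form the measures $y_j(\cdot)/(2k_j)$, one for each heavy class $j$. Add the measure $\mathrm{cost}(\cdot)$, normalized to total mass one unless it vanishes. Let $\tau=\sum_{j=\ell}^hy_j$.
   - Let $u_\ell=(1+\varepsilon)^{-(h-\ell)/4}$ and $\delta_\ell=\varepsilon^2u_\ell/32$.
   - Run `Guess-Centers` on these measures and $\tau$, with $K=k_\ell$, $\delta=\delta_\ell$ and $\gamma=u_\ell/2$. Add the returned points to $A$ with weight $\omega_\ell$.
3. Solve $\mathrm{LP}(h+1,A)$, and round the solution to a set $C$ by Theorem 4.1.
4. Return the solution $C'$ obtained from $A\cup C$ by Lemma 2.1(iii).

---

**Theorem 4.2.** *For every metric, all weights and all nondecreasing losses, Algorithm 2 has the following properties.*

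*(i) Its output $C'$ is always a $(1+5\varepsilon)$-augmented solution.*

*(ii) With probability at least $(2k)^{-O(\varepsilon^{-5})}$, we have $f^{28}(C')\le(1+\varepsilon)\,\mathrm{OPT}$.*

*(iii) It runs in time polynomial in the input size and $1/\varepsilon$.*

*Consequently, the best of $(2k)^{O(\varepsilon^{-5})}$ independent runs satisfies the bound in (ii) with probability at least $0.99$.*

The statement in the introduction follows on replacing $\varepsilon$ by $\varepsilon/5$.

*Proof.* ***(i)*** A light class $j$ receives at most $k_j$ centers. A heavy class $j$ receives at most $(1+\varepsilon)k_j+2L$. For $\ell>h$, Lemma 2.1(i) gives

$$K_\ell\ge(1+\varepsilon)^{\ell-h-1}q\ge\varepsilon(\ell-h)\,q\ge2L(\ell-h)/\varepsilon.$$

So for every $\ell$, the classes up to $\ell$ receive at most $(1+2\varepsilon)K_\ell$ centers, and Lemma 2.1(iii) applies.

***(ii)*** Fix $C^*$ as in Lemma 2.1(ii), and assign each point to a center of $C^*$ at least weighted distance. Let $Z_\ell$ be the set of locations of the centers of class $\ell$. Let $P_\ell$ be the set of points assigned to them, and $O_\ell$ the total loss of these points. Thus $\sum_\ell O_\ell\le\mathrm{OPT}$.

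In each iteration there are $m\le L$ measures of total mass at most one, and $\tau(P)\le K_h\le q$. So Lemma 3.1 applies. Call iteration $\ell$ *successful* if (2) holds with $Z=Z_\ell$.

Since $(1+\varepsilon)^{-1/4}\le1-\varepsilon/8$, we have $\sum_\ell u_\ell\le8/\varepsilon$. Hence the numbers $\eta_\ell=4\sum_{i<\ell}\delta_i$ are at most $\varepsilon$. We prove the following by induction for $\ell=1,\ldots,h+1$.

> If iterations $1,\ldots,\ell-1$ are successful, then after them $P_1\cup\cdots\cup P_{\ell-1}$ has a fractional solution with penalty $H_A$ that uses only heavy classes, gives each class $j$ mass at most $\eta_\ell k_j$, and costs at most $\sum_{i<\ell}O_i+\eta_\ell\,\mathrm{OPT}$.

The case $\ell=1$ is trivial. Suppose the statement holds for $\ell$. Serve $P_\ell,\ldots,P_L$ by their own centers in $C^*$, and add the solution in the statement. This shows that

$$\text{the value of }\mathrm{LP}(\ell,A)\text{ is at most }(1+\varepsilon)\,\mathrm{OPT}.\tag{8}$$

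Now let $\ell\le h$, suppose that iteration $\ell$ is successful, and let $U$ be the union of its gaps. By (2) and (8),

$$y_j(U)\le2\delta_\ell k_j\ \text{ for heavy }j,\qquad\sum_{p\in U}\mathrm{cost}(p)\le2\delta_\ell\,\mathrm{OPT}.$$

Apply Lemma 3.2 with $Q=P_\ell$. It gives a fractional solution for $P_\ell$, under the new penalty, that uses only heavy classes, has masses at most $4\delta_\ell k_j$, and costs at most $O_\ell+4\delta_\ell\,\mathrm{OPT}$. The solution for the earlier sets costs no more under the new penalty than under the old one. Adding the two solutions completes the induction.

If all iterations are successful, then (8) holds for $\ell=h+1$. Since $H_A(p)\ge D_p(\mathrm{dist}_W(p,A)/14)$, Theorem 4.1 gives $f^{14}(A\cup C)\le(1+\varepsilon)\,\mathrm{OPT}$. By Lemma 2.1(iii), $f^{28}(C')\le(1+\varepsilon)\,\mathrm{OPT}$.

It remains to bound the probability of success. By Lemma 2.1(i), a light class has $k_\ell\le K_\ell\le qu_\ell^4$. Also $m\le L\le\varepsilon^2q$. So in iteration $\ell$ the parameters of Lemma 3.1 satisfy $S\le65\,qu_\ell^2/\varepsilon^2$ and $N=O(q/\varepsilon^2)$, and therefore

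$$\sqrt{Sm}+\sqrt{NK}+\gamma m=O(qu_\ell/\varepsilon).$$

The bound (1) holds conditionally on every outcome of the earlier iterations. Hence all iterations are successful with probability at least

$$2^{-h}\exp\Big(-O(q/\varepsilon)\sum_\ell u_\ell\Big)=\exp\big(-O(q/\varepsilon^2)\big)=(2k)^{-O(\varepsilon^{-5})}.$$

***(iii)*** The algorithm solves at most $L+1$ linear programs of polynomial size, calls Algorithm 1 at most $L$ times, and applies Theorem 4.1 once. The fixed point in Lemma 3.1 occurs only in the analysis. □

## 5 Applications

### 5.1 Weighted $k$-median, outliers and penalties

With $D_p(x)=x^r$ we have $f^1=28^rf^{28}$. So Theorem 4.2 approximates weighted $k$-median within $28(1+\varepsilon)$ and weighted $k$-means within $28^2(1+\varepsilon)$. The same bounds hold for $D_p(x)=\min\{\pi(p),x^r\}$, which gives each point its own penalty $\pi(p)$, as in [5].

If optimal centers may lie in a larger space, such as $\mathbb R^d$, move each one to its nearest point of $P$. This at most doubles its distance to every point of $P$, so 28 becomes 56.

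To allow $m$ discarded points, follow [8] and append $m$ centers of very large weight. It suffices that this weight times the least positive distance exceed $w_k\cdot\mathrm{diam}(P)$. Such a center helps only the point at which it is placed. A $(1+\varepsilon)$-augmented solution then discards at most $\lceil(1+\varepsilon)m\rceil$ points, and the running time is polynomial in both $k$ and $m$.

When there are few distinct weights, no guessing is needed.

**Theorem 5.1.** *Suppose that $w_1,\ldots,w_k$ take $t$ distinct values. In deterministic polynomial time one can find a set $C$ with $f^{28}(C)\le\mathrm{OPT}$ that uses each of these values at most $2t$ more times than prescribed.*

*Proof.* Round the weights down to powers of two, and let $b_j$ be the number of weights in class $j$. With penalty $D_p(\infty)$ and masses at most $b_j$, the cheapest fractional solution costs at most $\mathrm{OPT}$. Round it by Theorem 4.1. Give the centers of each class the original weights of that class, repeating one weight for the at most $2t$ extra centers. Weighted distances at most double. □

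### 5.2 M-estimators

Feldman and Schulman require a nondecreasing loss $D$ to satisfy the log-log Lipschitz condition, $D(\alpha x)\le\alpha^rD(x)$ for all $\alpha\ge1$. The Huber and Tukey losses satisfy it with $r=2$, and the truncated distance with $r=1$.

**Corollary 5.2.** *Let $D$ be nondecreasing and log-log Lipschitz with exponent $r$, with $D(0)=0$. For each of the objectives*

$$\sum_p\min_i D\big(w_i\,\mathrm{dist}(p,c_i)\big)\qquad\text{and}\qquad\sum_p\min_i w_i\,D\big(\mathrm{dist}(p,c_i)\big),$$

*and every fixed $\varepsilon>0$, a $(1+\varepsilon)$-augmented solution of cost at most $(1+\varepsilon)28^r$ times the optimum can be found in randomized polynomial time.*

*Proof.* For the first objective take $D_p=D$, and use $f^1\le28^rf^{28}$.

The second objective is the one studied in [8]. We may assume that $D$ is not identically zero, and then $D(x)>0$ for all $x>0$. The function $\varphi=D^{1/r}$ is nondecreasing and $\varphi(x)/x$ is nonincreasing. Hence $\varphi$ is subadditive, and $\varphi\circ\mathrm{dist}$ is a metric. Apply Theorem 4.2 in this metric, with weights $w_i^{1/r}$ and losses $x^r$. □

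### 5.3 Extra centers are necessary

We adapt the reduction of [3] to sums.

**Proposition 5.3.** *For every fixed $a>0$, approximating weighted $k$-median within a factor $n^a$, using exactly the prescribed centers, is NP-hard.*

*Proof.* The following problem is NP-complete [15]: given a rooted tree, decide whether some set of non-root vertices, at most one at each depth, meets every path from the root to a leaf.

Let the tree have depth $k-1\ge1$. Attach to each leaf $k+1$ otherwise disjoint paths that end at depth $k$. This does not change the answer, since at most $k$ vertices can be chosen. Let $P$ be the set of new leaves, and fix an integer $W>n^{a+1}$. Two distinct leaves whose lowest common ancestor has depth $j$ are at distance $W^{-j}$. Put $w_i=W^i$.

Then $w_i\,\mathrm{dist}(p,c_i)\le1$ if $p$ and $c_i$ have the same ancestor at depth $i$, and otherwise $w_i\,\mathrm{dist}(p,c_i)\ge W$. So the optimum is at most $n$ for a yes-instance and at least $W$ for a no-instance. □

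For $\varepsilon<1/k$, a $(1+\varepsilon)$-augmented solution uses exactly the prescribed centers. Hence the total running time in Theorem 4.2 cannot be polynomial in $1/\varepsilon$ unless NP = RP.

**Other applications.** Let $D_p(x)$ be $0$ for $x\le\rho$ and $1$ otherwise, and try all relevant values of $\rho$. This gives a short proof of a constant-factor, $(1+\varepsilon)$-augmented approximation for non-uniform $k$-center, a result first obtained in [2]. Since the threshold and the height of the step may depend on $p$, Theorem 4.2 extends it to points with different priorities and different penalties for being left uncovered.

We do not know whether the extra centers in Theorem 5.1 can be avoided when $t$ is constant. For the $k$-center objective this has been shown for up to four weights [14].
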